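# ADEQUACY CERTIFICATION WITHOUT SPHERICAL NOISE: PATTERN-CONDITIONAL INFERENCE UNDER UNKNOWN HETEROSKEDASTIC, NON-GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regional affine fit can be screened for adequacy before its coefficients are reported, but the screen may invalidate the reported intervals. CertifyPAR avoids this by assuming Gaussian errors with a common variance and collecting two independent pure-error samples. We obtain both of its finite-sample guarantees for arbitrary independent symmetric unimodal errors and one pure-error sample. The guarantees are familywise control of false certification and simultaneous coverage given each reporting pattern. Every row may have its own unknown error law, and validity needs no bound on variances, variance ratios or higher moments. The adequacy test is randomized. The intervals are always bounded and are centered at the least-squares estimate from all audit rows. Under regularity conditions, they are asymptotically as short as unadjusted sandwich intervals. With sub-Gaussian errors, this holds conditional on every pattern, however rare, and certification attains the Gaussian separation rates up to a logarithmic factor. Lower bounds show that the dependence on the two error budgets is optimal up to logarithms and that symmetry alone is insufficient. In the Gaussian model, we also remove the second sample without changing any CertifyPAR decision.

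## 1 INTRODUCTION

The slope of a learned region is a useful summary only if one affine function describes that region well. CertifyPAR (Anonymous, 2026) therefore releases coefficients only after an equivalence test has placed the lack of fit below a declared margin. Its main result, Corollary 2, bounds the probability of certifying an inadequate region. It also bounds interval noncoverage given the full pattern of reported and withheld regions.

That result rests on the independence of fitted values and residuals under spherical Gaussian noise. The same paper shows that unequal variances can reduce conditional coverage from 95% to 86.91%. It finds unequal variances in both of its main measured examples, and it leaves the heteroskedastic extension open.

We give this extension and remove Gaussianity as well. Symmetric unimodal errors are mixtures of uniform errors. Given the mixing variables and the most extreme response, the other responses remain independent and uniform, and their ranges are bounded by an *observed* number. This conditioning shifts the mean. We control the shift even after selection, by comparing samples that differ in one row.

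The results are as follows.

1. **Both guarantees in a nonparametric model.** Theorem 2 covers two-axis and pooled adequacy, with Bonferroni or Holm multiplicity control, at every sample size. It uses no inference bank and splits no rows.
2. **No first-order cost of selection.** Theorem 4 gives reporting rates and interval widths. With replicated inputs, the intervals asymptotically match an oracle that knows every variance and ignores selection.
3. **One bank for the original rule.** In the Gaussian model, Theorem 5 keeps CertifyPAR's decisions and dispenses with its second bank.
4. **Limits.** Proposition 6 identifies costs that no procedure can avoid in the larger model.

The price of generality in Theorem 2 is a randomized decision and large finite-sample constants. We do not claim that it is competitive at the sample sizes of the CertifyPAR experiments. Theorem 5 has neither cost, but it keeps the Gaussian assumption.

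## 2 RELATED WORK

**Certifying approximate fit.** Tests of approximate validity go back to Hodges & Lehmann (1954) and, for regression, Dette & Munk (1998). We take the reporting problem, the targets, the two adequacy axes and the two error criteria from Anonymous (2026). Like that paper, we use intersection–union testing (Berger & Hsu, 1996) and the procedure of Holm (1979).

**Inference after a check.** Exact conditional inference is best developed for Gaussian and exponential-family models (Fithian et al., 2014; Lee et al., 2016); Neufeld et al. (2026) give a review. The resulting intervals often have infinite expected length (Kivaranovic & Leeb, 2021). For general errors, de Chaisemartin & D'Haultfœuille (2026) and Sarfati & Vilfort (2026) give asymptotic guarantees after diagnostic checks. Hoshino & Nakano (2026) allow an estimated covariance and obtain asymptotic coverage for reports whose probability stays away from zero. Our guarantee is finite-sample and includes arbitrarily rare patterns.

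**Randomized selection.** Tian & Taylor (2018) showed how log-Lipschitz randomization limits selection bias and allows central limit theorems to survive conditioning. Zrnic & Jordan (2023) use randomization for unconditional coverage. Noise with a data-dependent scale appears in Nissim et al. (2007), and uniform multipliers in tests appear in Ramdas & Manole (2023). Our test draws on these ideas. The difficulty here is that no valid noise scale is known and any estimated scale is itself selected.

**Inference without a variance bound.** One symmetric unimodal observation yields a bounded confidence interval for its center (Abbott & Rosenblatt, 1962; Blachman & Machol, 1987). Lemma 1(a) is a dimension-free analogue that survives selection. Derumigny et al. (2025) use Berry–Esseen bounds to obtain finite-sample valid, asymptotically exact regression intervals under moment bounds and without selection. Our standard errors are of sandwich type (MacKinnon & White, 1985). Our scale bound uses the product method of Catoni (2012) and Waudby-Smith & Ramdas (2024).

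## 3 PROBLEM SETTING

All probabilities are conditional on the covariates, the router and everything else fixed before the audit. The router has $K$ slots and produces disjoint groups. Any response-free eligibility screen is allowed. We omit the group index $g$ when possible.

An eligible group has a full-rank design $A\in\mathbb R^{N\times d}$ with $N>d$, a hat matrix $P$, and responses
$$Y=\mu+\varepsilon,\qquad \mu\in\mathbb R^N\text{ unrestricted}.$$
Each requested projection coefficient is $\theta=a^{\mathsf T}\mu$ for a known nonzero $a\in\operatorname{col}(A)$. Its least-squares estimate is $a^{\mathsf T}Y$.

Let $P_S$ be the hat matrix of separate affine fits in the prespecified audit cells. The two-axis rule uses $Q_H=P_S-P$ and $Q_A=I-P_S$. The pooled rule uses only $Q_T=I-P$. In either case, the $Q_u$ are mutually orthogonal projectors with sum $I-P$. Unmarked norms are Euclidean or operator norms.

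**Assumption 1 (Audit errors).** The audit errors are independent. Each has an even density that is nonincreasing on $(0,\infty)$.

The densities are unknown and may differ from row to row. Put
$$\sigma_i^2=\mathbb E\varepsilon_i^2,\qquad \sigma^2=\frac1N\sum_i\sigma_i^2,\qquad \eta_u=\frac{\|Q_u\mu\|}{\sigma\sqrt N},\tag{1}$$
with $\eta_u=0$ if $\sigma=\infty$. Given margins $\tau_u>0$, the group is *adequate* if $\eta_u<\tau_u$ on every axis. With a common variance, this is the CertifyPAR definition.

A single bank of replicate pairs supplies differences $E_j=(\varepsilon_j^+-\varepsilon_j^-)/\sqrt2$. Each group is assigned $m\ge1$ pairs, and groups may share them.

**Assumption 2 (One pure-error bank).** The pairs are independent of one another and of the audit errors. The law of each pair is invariant under changing the sign of $\varepsilon_j^-$. For each group and every $t>0$,
$$\frac1{2m}\sum_{j=1}^m\big\{\mathbb P(|\varepsilon_j^+|>t)+\mathbb P(|\varepsilon_j^-|>t)\big\}\le\frac1N\sum_{i=1}^N\mathbb P(|\varepsilon_i|>t).\tag{2}$$

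Condition (2) prevents the bank from overstating the audit noise. Equality holds if all errors share one law, so the CertifyPAR model is included with its certification bank alone. Under heteroskedasticity, equality is obtained by taking each fresh pair at an independently and uniformly drawn row of the group. These draws are part of the bank and are not conditioned on.

Fix budgets $\alpha_{\rm cert},\gamma_{\rm FWER}\in(0,1)$ and put $\alpha_0=\alpha_{\rm cert}/K$. For each nonempty pattern $s$ of reported groups, fix positive levels $\gamma_{g\ell}(s)$ for its requested coefficients, with sum at most $\gamma_{\rm FWER}$. Let $\gamma_0$ be the smallest level over all patterns. Finally, fix a slack $\delta\in(0,1/2]$.

## 4 CERTIFICATION WITHOUT SPHERICAL NOISE

### 4.1 Core case: one group with uniform errors

Fix a pilot vector $f\in\operatorname{col}(A)$, such as the discovery learner's affine prediction or simply $0$. Define
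$$M(y)=\max_i|y_i-f_i|,\qquad M=M(Y).$$
The pilot affects efficiency but not validity.

Suppose first that the $Y_i$ are independent and uniform on $I_i=[\mu_i-r_i,\mu_i+r_i]$, with unknown $r_i>0$. Let $i^*$ be the almost surely unique index attaining $M$, and let $\mathcal H$ be generated by $(i^*,Y_{i^*})$. Given $\mathcal H$, the vector $Y$ is uniform on the *conditional box* with sides
$$I_i\cap[f_i-M,f_i+M]\quad(i\ne i^*),\qquad \{Y_{i^*}\}\quad(i=i^*).$$
Write $\mu'$ for its center and $r_i'$ for its half-widths. Each side lies inside $I_i$, so
$$r_i'\le M,\qquad \|\mu'-\mu\|_1\le\Delta:=\sum_i(r_i-r_i').\tag{3}$$
Inference about $\mu'$ is thus a problem with a known error bound. What remains is to control $\Delta$ after selection.

### 4.2 Randomized adequacy tests

Put $L=\log(8/\alpha_0)$, $\lambda=\min(N,m)^{-1/2}$ and $q_u=\min_i(Q_u)_{ii}$. The bank determines a scale and cutoffs:
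$$\hat t=\inf\Big\{t>0:\ \sum_{j=1}^m\log\frac{3-e^{-2\lambda E_j^2/t}}2\le m\lambda+L\Big\},\qquad c_u=\sqrt{\hat t\,\{N\tau_u^2+q_u(N-L/\lambda)_+\}}.\tag{4}$$
For each group, draw an independent $U\sim\mathrm{Unif}(0,1)$ and set
$$G(y)=\min_u\{c_u-\|Q_uy\|\},\qquad \kappa=\max\Big\{\frac{16}{\alpha_0},\frac4{\delta\sqrt{\gamma_0}}\Big\},\qquad p=6U\exp\Big\{-\frac{G(Y)}{\kappa M}\Big\}.\tag{5}$$
Empty and ineligible slots receive $p=1$.

The *static rule* reports the groups with $p_g<\alpha_0$. The *Holm rule* starts from $S=\varnothing$ and repeatedly replaces $S$ by $\{g:p_g<\alpha_{\rm cert}/(K-|S|)\}$, until $S$ is unchanged or contains all slots. Write $\widehat{\mathcal S}$ for the reported set.

A group is reported with certainty once $G(Y)\ge\kappa ML$. When $G(Y)$ is negative, its reporting probability decays exponentially in $|G(Y)|/(\kappa M)$.

### 4.3 Reports that reuse all audit rows

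For each coefficient, fix a matrix $B$ whose $i$th column has norm at least $|a_i|$. When all leverages are below one, the HC3 standard error $\|BY\|$ corresponds to
$$B=\operatorname{diag}\{|a_i|/(1-P_{ii})\}\,(I-P).\tag{6}$$
Alternatively, suppose row $i$ belongs to a block of $k_i\ge2$ rows with equal inputs and equal means. With $P_R$ denoting averaging within blocks, one may take
$$B=\operatorname{diag}\big\{|a_i|\sqrt{k_i/(k_i-1)}\big\}\,(I-P_R).\tag{7}$$

For $\gamma=\gamma_{g\ell}(\widehat{\mathcal S})$, put $\zeta=\delta\gamma/4$ and let $z=z_{1-(1-\delta)\gamma/2}$ be the standard normal quantile. For every requested coefficient of every reported group, report
$$\mathrm{CI}=[a^{\mathsf T}Y-h,\ a^{\mathsf T}Y+h],\qquad h=z\|BY\|+\Lambda\|B\|M,\qquad \Lambda=\frac{3\sqrt{\log(1/\zeta)}+7/\alpha_0}{\zeta}.\tag{8}$$
This interval is always bounded. Its formula involves neither the bank nor how narrowly the group passed.

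## 5 THEORETICAL GUARANTEES

For a measurable weight $w(Y)\in(0,1]$, let $\mathbb P_w$ have density $w(Y)/\mathbb Ew(Y)$ with respect to $\mathbb P$. This is the law after reporting with probability $w(Y)$. The next lemma takes the place of Gaussian projection independence.

**Lemma 1 (Conditioning on the largest deviation).** *In the setting of Section 4.1:*

*(a) Let $\beta\in(0,1]$. Suppose $w(y')\ge\beta w(y)$ whenever $y'$ differs from $y$ in just one coordinate $i$ and $|y_i'-f_i|>M(y)$. Then*
$$\mathbb P_w(\Delta>xM)\le\frac1{\beta x}\qquad\text{for all }x>0.$$

*(b) Let $\kappa\ge1$. Suppose $\log w$ is $(\kappa M)^{-1}$-Lipschitz on every conditional box. Then every event $\mathcal E$ determined by $Y$ satisfies*
$$\mathbb P_w(\mathcal E\mid\mathcal H)\le\mathbb P(\mathcal E\mid\mathcal H)+\kappa^{-1}\sqrt{\mathbb P(\mathcal E\mid\mathcal H)}.$$

Neither bound involves $N$, $\mu$, the half-widths or the reporting probability.

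**Theorem 2 (Certification and pattern-conditional inference).** *Under Assumptions 1 and 2, use the test (5) with two-axis or pooled adequacy, the static or Holm rule, and the intervals (8). For all sample sizes and all mean vectors,*
$$\mathbb P\big(\exists\,g\in\widehat{\mathcal S},\ u:\ \eta_{u,g}\ge\tau_{u,g}\big)\le\alpha_{\rm cert}.\tag{9}$$
*For every pattern $s$ of positive probability,*
$$\mathbb P\big(\exists\,g\in s,\ \ell:\ \theta_{g\ell}\notin\mathrm{CI}_{g\ell}\ \big|\ \widehat{\mathcal S}=s\big)\le\gamma_{\rm FWER}.\tag{10}$$
*Inequality (10) remains true if (2) fails.*

**Corollary 3 (Joint guarantee).** *With probability at least $1-\alpha_{\rm cert}-\gamma_{\rm FWER}$, all reported groups are adequate and all reported intervals cover their targets.*

**Reporting probability and width.** Consider one eligible group along a sequence of problems with $N,m\to\infty$ and $\delta=\delta_N\to0$. Hold $K$, $d$, the number of cells, the budgets and the interval levels fixed. Call the sequence *regular* if:

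- the margins are bounded, and the diagonal of $P_S$ (of $P$ for the pooled rule) is uniformly $O(1/N)$;
- the audit variances are bounded away from zero, and the fourth moments are uniformly bounded;
- equality holds in (2).

Let $\omega_N\ge1$ satisfy $M=O_{\mathbb P}(\omega_N)$, and put $e_N=\omega_N/(\delta_N\sqrt N)$. If $\|\mu-f\|_\infty$ is bounded, one can take $\omega_N=N^{1/4}$, or $\sqrt{\log N}$ for uniformly sub-Gaussian errors. Write $x_N\gg y_N$ for $x_N/y_N\to\infty$.

**Theorem 4 (Power and efficiency).** *Along a regular sequence:*

*(a) The group is reported with probability tending to one if the axes in use satisfy*
$$\tau_u^2-\eta_u^2\gg e_N+m^{-1/2}\quad(u=A,T),\qquad \tau_H-\eta_H\gg e_N+\tau_Hm^{-1/2}.\tag{11}$$
*If $e_N\to0$ and $\liminf(\eta_u-\tau_u)>0$ on some axis, its reporting probability tends to zero.*

*(b) Use (6) or (7), and let $V=\mathbb E\|BY\|^2$. If $e_N\sqrt{\log(1/\delta_N)}\to0$, then at each of the interval levels $\gamma$,*
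$$\frac{h}{z_{1-\gamma/2}\sqrt V}\longrightarrow1\quad\text{in probability}.\tag{12}$$
*For (7), $V=\operatorname{Var}(a^{\mathsf T}Y)$. For (6), $V\sim\sum_ia_i^2\{\sigma_i^2+((I-P)\mu)_i^2\}$.*

*(c) Suppose also that the errors are uniformly sub-Gaussian, $\|\mu-f\|_\infty$ is bounded, and $\delta_N\ge N^{-1/7}$. Then (12) holds conditional on $\widehat{\mathcal S}=s$, uniformly over positive-probability patterns containing the group. The group need not be adequate.*

Replacing $e_N$ by $N^{-1/2}$ in (11) gives the Gaussian conditions of Anonymous (2026, Proposition 24). For sub-Gaussian errors, the loss is $\sqrt{\log N}/\delta_N$, and $\delta_N$ may vanish arbitrarily slowly. The bank-size term loses nothing. The lack-of-fit term for (6) is the usual fixed-design behavior of the sandwich estimator, and replication removes it.

**One scale in the Gaussian model.** Now suppose all audit and bank errors are independent $N(0,\sigma^2)$, and put $S^2=m^{-1}\sum_jE_j^2$ for a common bank. Let $k$ index the eligible group–axis pairs, with ranks $\nu_k\ge1$. Every unknown-noise CertifyPAR rule compares
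$$F_k=\frac{\|Q_kY\|^2}{\nu_kS^2}$$
with finitely many frozen cutoffs, which are quantiles of $F_k$ at $\eta_k=\tau_k$. Its reported set is nondecreasing in $S$.

Let $\mathcal C=\prod_k[l_k,u_k)$ be the cell of this cutoff grid that contains $(F_k)$, with $0$ and $\infty$ as outer endpoints. The cell determines the pattern. Let $c(\mathcal C,\gamma)$ be the upper $\gamma$-quantile of $|Z|/S$ given $(F_k)\in\mathcal C$, computed at $\mu=0$ and $\sigma=1$ with an independent $Z\sim N(0,1)$.

Split each interval level in advance as $\gamma=\gamma_1+\gamma_2$, with $\gamma_1\ge0$ and $\gamma_2>0$. Call the decision *stable* if $\gamma_1>0$ and replacing $S$ by $\gamma_1^{-1/m}S$ leaves the pattern unchanged. With $t_{m,q}$ denoting a Student quantile, report
$$a^{\mathsf T}Y\pm S\|a\|\times\begin{cases}\min\{t_{m,1-\gamma_1/2},\ c(\mathcal C,\gamma_2)\},&\text{if stable},\\ c(\mathcal C,\gamma_2),&\text{otherwise}.\end{cases}\tag{13}$$

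**Theorem 5 (The original rule needs only one bank).** *In this Gaussian model, the bounded intervals (13) satisfy (10) for each of these CertifyPAR rules. If $\gamma_1=0$ and all groups are exactly affine, each interval has conditional noncoverage exactly $\gamma$.*

*Fix the number of groups, the levels with $\gamma_1>0$, the margins, and departures $\eta_k\ne\tau_k$. As $m$ and all group sizes grow, the decision is stable with probability tending to one.*

For $m=400$ and $\gamma_1=0.005$, stability only requires the pattern to survive a 1.4% increase in $S$.

**Limits.** Consider one group with all $P_{ii}\le1/2$ and one coefficient, and put $\tau^2=\sum_u\tau_u^2$. Call a possibly randomized procedure *valid* if it satisfies (9) and (10), with budgets $\alpha$ and $\gamma$, throughout Assumptions 1 and 2. Let $\mathbb P_0$ have $\mu=0$ and independent $N(0,1)$ audit and bank errors. Number the rows so that $|a_1|=\|a\|_\infty$.

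**Proposition 6 (Unavoidable costs).** *Every valid procedure has the following properties.*

*(a) For every $\rho\ge\sqrt N$,*
$$\mathbb P_0\big(\text{report},\ 0\in\mathrm{CI},\ \operatorname{length}(\mathrm{CI})<2\tau\rho\|a\|_\infty\big)\le e^{4\tau^2}\alpha\gamma\rho.$$

*(b) If $0<\int\mathbb P_0(\text{report}\mid Y_1=y)\,dy<\infty$, it reports an unbounded interval with positive $\mathbb P_0$-probability.*

*(c) If it remains valid when unimodality is dropped from Assumption 1, then $\mathbb P_0(\text{report, CI bounded})\le2\gamma$.*

By (a), intervals of length $O(\|a\|)$ can be reported with nonvanishing probability of covering only if $N\gtrsim(\alpha\gamma)^{-2}$. Below that size, lengths of order $\|a\|_\infty/(\alpha\gamma)$ are necessary. At fixed $\delta$ and $f=0$, this is the order of the correction in (8), up to logarithms.

Part (b) applies to any rule that forces $\|(I-P)Y\|\le CS$ for a constant $C$, including the CertifyPAR rules. No choice of bounded intervals can repair those rules under unrestricted heteroskedasticity. This is why (5) retains a small reporting probability when a single response dominates.

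## 6 CONCLUSION

Finite-sample certification and pattern-conditional coverage require neither Gaussian errors, a common variance nor a second pure-error bank. Independent symmetric unimodal errors suffice, and selection then has no first-order cost in interval width. Sharp constants and the logarithmic factor in the certification rate remain open, as do extensions to skewed or dependent errors.

## A PROOFS OF THE MAIN GUARANTEES

### A.1 Tools for uniform boxes

We use four published facts.

- **Khintchine's representation** (Dharmadhikari & Joag-Dev, 1988). Under Assumption 1, we may write $\varepsilon_i=r_i\xi_i$, where $r_i>0$, $\xi_i\sim\mathrm{Unif}[-1,1]$, and all these variables are independent. Given $r=(r_i)$, Section 4.1 applies.
- **Poincaré inequality** (Bakry et al., 2014). If $Y$ is uniform on a box with half-widths at most $M$ and $F$ is Lipschitz, then $\operatorname{Var}F(Y)\le(2M/\pi)^2\,\mathbb E\|\nabla F(Y)\|^2$. The gradient is taken over the nondegenerate sides.
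- **Berry–Esseen inequality** (Shevtsova, 2010). For independent centered $X_i$ with total variance $v>0$, the Kolmogorov distance of $v^{-1/2}\sum_iX_i$ from $N(0,1)$ is at most $0.56\,v^{-3/2}\sum_i\mathbb E|X_i|^3$.
- **Hanson–Wright inequality** (Rudelson & Vershynin, 2013). For independent centered uniformly sub-Gaussian coordinates, a matrix $D$ and $t>0$,
$$\mathbb P(|\varepsilon^{\mathsf T}D\varepsilon-\mathbb E\varepsilon^{\mathsf T}D\varepsilon|>t)\le2\exp\{-c\min(t^2/\|D\|_F^2,\ t/\|D\|)\},$$
where $c>0$ depends only on the sub-Gaussian bound.

**Lemma 7 (Bounds on a box).** *Let $Y$ be uniform on a box with center $\mu'$ and half-widths at most a constant $M$. Let $\zeta\in(0,1/4]$. For every matrix $D$,*
$$\mathbb P\Big(\sqrt{\mathbb E\|DY\|^2}>\|DY\|+\|D\|M\zeta^{-1/2}\Big)\le\zeta.\tag{14}$$
*If $v=\operatorname{Var}(a^{\mathsf T}Y)$, $b\ge\|a\|_\infty$ and $z\ge0$, then*
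$$\mathbb P\Big(|a^{\mathsf T}(Y-\mu')|>z\sqrt v+2bM\zeta^{-1}\sqrt{\log(1/\zeta)}\Big)\le2\{1-\Phi(z)\}+\zeta.\tag{15}$$

*Proof.* By the Poincaré inequality, the standard deviation of $\|DY\|$ is at most $k=2\|D\|M/\pi$. Hence $\mathbb E\|DY\|\ge\sqrt{\mathbb E\|DY\|^2}-k$. Chebyshev's inequality and $(2/\pi)(1+\zeta^{-1/2})\le\zeta^{-1/2}$ give (14).

For (15), assume $v>0$ and put $X_i=a_i(Y_i-\mu_i')$. Each $X_i$ is uniform with half-width at most $bM$, so $\mathbb E|X_i|^3\le\frac34bM\,\mathbb EX_i^2$. If $bM\le\zeta\sqrt v$, the two-sided Berry–Esseen error is at most $0.84\zeta$.

Otherwise, the threshold in (15) exceeds $2\sqrt{v\log(1/\zeta)}$. Since $\sinh(t)/t\le e^{t^2/6}$, we have $\mathbb Ee^{t\sum_iX_i}\le e^{t^2v/2}$. The probability is then at most $2\zeta^2\le\zeta$. □

### A.2 Conditioning on the largest deviation

*Proof of Lemma 1.* Translate so that $f=0$.

(a) Put
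$$\pi_i(t)=\mathbb P(|Y_i|\le t),\qquad R(t)=\sum_i\frac{1-\pi_i(t)}{\pi_i(t)}.$$
As a map into $[0,\infty]$, $R$ is continuous and nonincreasing. It is infinite at zero and vanishes for large $t$.

The set $I_i\cap[-t,t]$ has length $2r_i\pi_i(t)$, so $r_i\pi_i(t)\le t$. Almost surely, every $\pi_i(M)$ is positive. For $i\ne i^*$,
$$r_i-r_i'=r_i\{1-\pi_i(M)\}\le M\,\frac{1-\pi_i(M)}{\pi_i(M)}.$$
Also $r_{i^*}-r_{i^*}'=r_{i^*}\le M/\pi_{i^*}(M)$. Summing gives
$$\Delta\le M\{1+R(M)\}.\tag{16}$$

The claim is trivial for $x\le1$. For $x>1$, choose $t$ with $R(t)=x-1$. By (16), $\Delta>xM$ implies $M\le t$.

Let $Y^\circ$ have the law of $Y$ given $M\le t$, an event of probability $\prod_i\pi_i(t)>0$. Let $\mathcal E_i$ be the event that $i$ is the only index with $|Y_i|>t$. Then
$$\mathbb P(\mathcal E_i)=\mathbb P(M\le t)\,\frac{1-\pi_i(t)}{\pi_i(t)}.$$
Given $\mathcal E_i$, the vector $Y$ is distributed as $Y^\circ$ with coordinate $i$ replaced by an independent draw of modulus greater than $t$. The hypothesis on $w$ therefore gives $\mathbb E(w\mid\mathcal E_i)\ge\beta\,\mathbb Ew(Y^\circ)$ whenever $\mathbb P(\mathcal E_i)>0$. The $\mathcal E_i$ are disjoint, so
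$$\mathbb E[w;\,M>t]\ge\beta R(t)\,\mathbb E[w;\,M\le t].$$
Thus $\mathbb P_w(M\le t)\le\{1+\beta(x-1)\}^{-1}\le(\beta x)^{-1}$.

(b) Take all moments given $\mathcal H$. On the conditional box, $\|\nabla w\|\le w/(\kappa M)$. By (3) and the Poincaré inequality,
$$\operatorname{Var}w\le\frac4{\pi^2\kappa^2}\{\operatorname{Var}w+(\mathbb Ew)^2\}.$$
Since $\kappa\ge1$ and $4/\pi^2<1/2$, this implies $\operatorname{Var}w\le(\mathbb Ew)^2/\kappa^2$. Cauchy–Schwarz gives
$$\mathbb E[w;\mathcal E]\le\mathbb Ew\,\mathbb P(\mathcal E)+\sqrt{\operatorname{Var}w\ \mathbb P(\mathcal E)}.$$
Divide by $\mathbb Ew$. □

**Lemma 8 (The reporting weight).** *Fix a pattern $s$ containing $g$. Condition on the bank and on the responses and randomizers of all other groups. The event $\{\widehat{\mathcal S}=s\}$ is then either empty or equal to $\{p_g<\alpha'\}$ for a constant $\alpha'\in[\alpha_0,\alpha_{\rm cert}]$. In the latter case, its probability given $Y=y\ne f$ is*
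$$w(y)=\min\Big\{1,\ \frac{\alpha'}6\exp\frac{G(y)}{\kappa M(y)}\Big\}.$$
*This weight satisfies both hypotheses of Lemma 1, with $\beta=\alpha_0/7$. Moreover, $w\ge(\alpha_0/6)e^{-\sqrt N}$.*

*Proof.* For the static rule, take $\alpha'=\alpha_0$. For Holm's rule, let $S^\infty$ and $S^0$ be the outcomes when $p_g$ is replaced by $\infty$ and by $0$. Put $\alpha'=\alpha_{\rm cert}/(K-|S^\infty|)$.

If $p_g\ge\alpha'$, group $g$ never enters. If $p_g<\alpha'$, it must enter, and monotonicity places the outcome inside $S^0$. That outcome is also a fixed point of the iteration with $p_g=0$, whose least fixed point is $S^0$. It therefore equals $S^0$. This proves the first claim, and (5) gives the formula for $w$.

The function $G$ is 1-Lipschitz, and $M$ is constant on a conditional box. This gives the hypothesis of Lemma 1(b).

For $y,y'$ as in Lemma 1(a), we have $M(y')>M(y)$ and $\|y'-y\|\le2M(y')$. Hence
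$$\frac{G(y')}{M(y')}\ge\frac{G(y)}{M(y')}-2\ge\min\Big\{0,\frac{G(y)}{M(y)}\Big\}-2.$$
It follows that
$$w(y')\ge\frac{\alpha'}6e^{-2/\kappa}\min\big\{1,e^{G(y)/(\kappa M(y))}\big\}\ge\frac{\alpha_0}7\,w(y),$$
because $\kappa\ge16$ and $6e^{1/8}<7$.

Finally, $Q_uf=0$ implies $G(y)\ge-\|y-f\|\ge-\sqrt N M(y)$, which gives the lower bound on $w$. □

### A.3 A scale bound from one bank

**Lemma 9 (Comparing bank and audit noise).** *There is a deterministic finite $t_*\in[0,\sigma^2]$ such that*
$$\mathbb P(\hat t>t_*)\le e^{-L},\qquad \mathbb P\big(\|r\|^2/3<t_*(N-L/\lambda)_+\big)\le e^{-L}.$$

*Proof.* Let $\phi(y)=1-e^{-y}$ and define
$$\Psi(t)=\frac1N\sum_i\mathbb E\phi(\lambda\varepsilon_i^2/t),\qquad t_*=\inf\{t>0:\Psi(t)\le\lambda\}.$$
The function $\Psi$ is continuous, decreases to zero, and satisfies $\Psi(t)\le\lambda\sigma^2/t$. So $t_*$ is finite and at most $\sigma^2$.

Average over the sign of $\varepsilon_j^-$, and use first the concavity and then the subadditivity of $\phi$:
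$$\mathbb E\phi\Big(\frac{2\lambda E_j^2}t\Big)\le\mathbb E\phi\Big(\frac{\lambda\{(\varepsilon_j^+)^2+(\varepsilon_j^-)^2\}}t\Big)\le\mathbb E\phi\Big(\frac{\lambda(\varepsilon_j^+)^2}t\Big)+\mathbb E\phi\Big(\frac{\lambda(\varepsilon_j^-)^2}t\Big).$$
By independence, $1+x\le e^x$ and (2), every $t>t_*$ satisfies
$$\mathbb E\prod_j\big\{1+\tfrac12\phi(2\lambda E_j^2/t)\big\}\le e^{m\Psi(t)}\le e^{m\lambda}.$$
The logarithm of this product is the sum in (4). Markov's inequality gives $\mathbb P(\hat t>t)\le e^{-L}$. Let $t\downarrow t_*$ to obtain the first bound.

The second bound is trivial if $t_*=0$ or $N\le L/\lambda$. Otherwise, $\Psi(t_*)=\lambda$. Since $\mathbb E(\varepsilon_i^2\mid r_i)=r_i^2/3$, Jensen's inequality gives
$$\mathbb E\exp\Big(-\frac{\lambda\|r\|^2}{3t_*}\Big)\le\prod_i\mathbb Ee^{-\lambda\varepsilon_i^2/t_*}\le e^{-N\Psi(t_*)}=e^{-N\lambda}.$$
Apply Markov's inequality again. □

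### A.4 Certification and conditional coverage

*Proof of Theorem 2.* **False certification.** Fix a group with $\eta_u\ge\tau_u$, so that $\sigma<\infty$. Put $\zeta_0=e^{-L}=\alpha_0/8$. Each of the following statements fails with probability at most $\zeta_0$:

1. $\hat t\le t_*$;
2. $\|r\|^2/3\ge t_*(N-L/\lambda)_+$;
3. $\Delta\le M/\zeta_0$;
4. $\{\|Q_u\mu'\|^2+q_u\|r'\|^2/3\}^{1/2}\le\|Q_uY\|+M\zeta_0^{-1/2}$.

The first two are Lemma 9. The third is Lemma 1(a) with $w=1$, given $r$. The fourth is (14) on the conditional box, because
$$\mathbb E(\|Q_uY\|^2\mid r,\mathcal H)=\|Q_u\mu'\|^2+\sum_i(Q_u)_{ii}(r_i')^2/3.$$

Suppose all four hold. Since $\|Q_u\mu\|^2\ge N\tau_u^2t_*$, the first two imply
$$c_u\le\big\|\big(Q_u\mu,\ \sqrt{q_u/3}\,r\big)\big\|.$$
By (3) and $q_u\le1$, replacing $(\mu,r)$ by $(\mu',r')$ changes this norm by at most $2\Delta/\sqrt3$. The last two statements then give
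$$c_u-\|Q_uY\|\le M\Big(\zeta_0^{-1/2}+\frac2{\sqrt3\,\zeta_0}\Big)\le\frac{2M}{\zeta_0}\le\kappa M.$$
Thus $p\ge6U/e>2U$. For every $\alpha'\ge\alpha_0$,
$$\mathbb P(p<\alpha')\le4\zeta_0+\alpha'/2\le\alpha'.\tag{17}$$

A union bound proves (9) for the static rule. For Holm's rule, suppose there are $K_0\ge1$ eligible inadequate groups. The first to enter must have $p<\alpha_{\rm cert}/K_0$. This level is at least $\alpha_0$, so (17) and a union bound apply again.

**Conditional coverage.** Fix $s$, a group $g\in s$ and a coefficient, with $\gamma=\gamma_{g\ell}(s)$. Condition as in Lemma 8 and also on the group's vector $r$. We may assume that the pattern event is nonempty. The law of $Y$ given the pattern is then $\mathbb P_w$.

Put $b=\|B\|$. The column condition on $B$ gives
$$b\ge\|a\|_\infty,\qquad \mathbb E(\|BY\|^2\mid\mathcal H)\ge\operatorname{Var}(a^{\mathsf T}Y\mid\mathcal H).$$
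Since $\zeta\le1/8$ and $z\le\sqrt{2\log(1/\zeta)}$, we also have $z\zeta^{-1/2}\le\zeta^{-1}\sqrt{\log(1/\zeta)}$. By (14) and (15), the event
$$\mathcal E=\Big\{|a^{\mathsf T}(Y-\mu')|>z\|BY\|+3bM\zeta^{-1}\sqrt{\log(1/\zeta)}\Big\}$$
therefore satisfies $\mathbb P(\mathcal E\mid\mathcal H)\le(1-\delta)\gamma+2\zeta\le\gamma$.

The choice of $\kappa$ ensures $\sqrt\gamma/\kappa\le\zeta$. Lemmas 1 and 8 now give
$$\mathbb P_w(\mathcal E)\le(1-\delta)\gamma+3\zeta,\qquad \mathbb P_w\Big(\Delta>\frac{7M}{\alpha_0\zeta}\Big)\le\zeta.$$
Outside these two events,
$$|a^{\mathsf T}(Y-\mu)|\le|a^{\mathsf T}(Y-\mu')|+b\Delta\le h.$$
The interval thus misses with $\mathbb P_w$-probability at most $(1-\delta)\gamma+4\zeta=\gamma$.

Multiply by the conditional pattern probability and integrate out the conditioning variables. This gives
$$\mathbb P(\theta_{g\ell}\notin\mathrm{CI}_{g\ell},\ \widehat{\mathcal S}=s)\le\gamma_{g\ell}(s)\,\mathbb P(\widehat{\mathcal S}=s).$$
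Summing over the reported coefficients proves (10). This part did not use (2). □

*Proof of Corollary 3.* Average (10) over patterns and take a union bound with (9). □

### A.5 Reporting probability and width

*Proof of Theorem 4.* With fixed levels, $L$ is constant, $\kappa=O(1/\delta_N)$, and $\Lambda=O(\delta_N^{-1}\sqrt{\log(1/\delta_N)})$. Also, $\sigma$ is bounded away from zero and infinity.

(a) Equality in (2), sign invariance and the moment bound give
$$m^{-1}\sum_jE_j^2=\sigma^2+O_{\mathbb P}(m^{-1/2}),\qquad m^{-1}\sum_jE_j^4=O_{\mathbb P}(1).$$
For $y\ge0$, the number $\psi=(1-e^{-2y})/2$ satisfies $y-y^2\le\psi\le y$. Hence
$$y-\tfrac32y^2\le\log(1+\psi)\le y.$$
The sum in (4), divided by $m\lambda$, therefore equals $\sigma^2/t+O_{\mathbb P}(\lambda)$ uniformly for $t\in[\sigma^2/2,2\sigma^2]$. Its threshold is $1+O(\lambda)$. By monotonicity in $t$,
$$\hat t=\sigma^2\{1+O_{\mathbb P}(\lambda)\}.$$

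For $u=A,T$, we have $q_u=1-O(1/N)$, and $I-Q_u$ has fixed rank. Expanding the square gives
$$\|Q_uY\|^2=N\sigma^2(\eta_u^2+1)+O_{\mathbb P}\{\sqrt N(1+\eta_u)\}.$$
Consequently,
$$\frac{c_u-\|Q_uY\|}{\sigma\sqrt N}=\sqrt{1+\tau_u^2}-\sqrt{1+\eta_u^2}+O_{\mathbb P}(\lambda).$$

The rank of $Q_H$ is fixed, so $Nq_H=O(1)$ and $\|Q_H\varepsilon\|=O_{\mathbb P}(1)$. Thus
$$\frac{c_H-\|Q_HY\|}{\sigma\sqrt N}=\tau_H-\eta_H+O_{\mathbb P}(\tau_H\lambda+N^{-1/2}).$$

Since $\lambda\le N^{-1/2}+m^{-1/2}$ and $\kappa M/\sqrt N=O_{\mathbb P}(e_N)$, condition (11) gives $G(Y)/(\kappa M)\to\infty$ in probability. Under the second condition in (a), this ratio tends to $-\infty$. Both claims follow from (5).

(b) Since $a=Pa$, we have $|a_i|\le\sqrt{P_{ii}}\|a\|$. For both choices of $B$, this gives $\|B\|^2=O(\|a\|^2/N)$. The variance lower bound gives
$$V\ge\|B\mu\|^2+c\|B\|_F^2\ge c\|a\|^2$$
for a constant $c>0$. Hence $D=B^{\mathsf T}B$ satisfies
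$$\|D\|=O(V/N),\qquad \|D\|_F^2+\|D\mu\|^2=O(V^2/N).\tag{18}$$
Bounded fourth moments imply $\operatorname{Var}\|BY\|^2=O(\|D\|_F^2+\|D\mu\|^2)$. Therefore $\|BY\|/\sqrt V\to1$ in probability. Also $\Lambda\|B\|M/\sqrt V=O_{\mathbb P}(e_N\sqrt{\log(1/\delta_N)})$ and $z\to z_{1-\gamma/2}$. This proves (12).

For (7), $B\mu=0$ and column $i$ has norm $|a_i|$, so $V=\sum_ia_i^2\sigma_i^2$. For (6), the factors $1-P_{ii}$ tend uniformly to one, and $\mathbb E\|P\varepsilon\|^2=O(1)$. Dropping $P\varepsilon$ changes $\sqrt V$ by $O(\|a\|/\sqrt N)$, which gives the stated equivalent.

(c) The lower bound on $w$ in Lemma 8 shows that every event $\mathcal E$ determined by the group's responses satisfies
$$\mathbb P(\mathcal E\mid\widehat{\mathcal S}=s)\le(6/\alpha_0)e^{\sqrt N}\,\mathbb P(\mathcal E).\tag{19}$$
Sub-Gaussian tails give $\mathbb P(M>N^{1/3})\le2Ne^{-cN^{2/3}}$ for large $N$. By (18), Hanson–Wright and the sub-Gaussian bound for $\mu^{\mathsf T}D\varepsilon$,
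$$\mathbb P\big(\big|\|BY\|^2/V-1\big|>\epsilon\big)\le4e^{-c_\epsilon N}\qquad\text{for each }\epsilon>0.$$
Both bounds still vanish after multiplication by the factor in (19). Since $\Lambda=o(N^{1/6})$, the correction in (8) is $o(\sqrt V)$ on $\{M\le N^{1/3}\}$. □

## B LIMITS OF THE MODEL

*Proof of Proposition 6.* Each alternative below changes only the law of $Y_1$. It makes $|\varepsilon_1|$ stochastically larger, so (2) continues to hold.

(a) Let $\mathbb P_1$ have $Y_1\sim N(b,\rho^2)$ with $b=2\tau\rho$. Then
$$\sum_u\eta_u^2=\frac{b^2(1-P_{11})}{N-1+\rho^2}\ge\tau^2,$$
so the group is inadequate. Its target is $a_1b$. Multiplying the two guarantees gives
$$\mathbb P_1(\text{report},\ a_1b\notin\mathrm{CI})\le\alpha\gamma.$$
Because $\rho^2\ge N\ge2$, maximizing the ratio of the normal densities yields
$$\frac{d\mathbb P_0}{d\mathbb P_1}\le\rho\exp\frac{b^2}{2(\rho^2-1)}\le\rho e^{4\tau^2}.$$
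An interval that contains zero and is shorter than $|a_1|b$ excludes $a_1b$. The claim follows.

(b) The argument is of the type used by Gleser & Hwang (1987). Let $\mathbb P_n$ have $Y_1\sim N(n,n^4)$. Form the product of Lebesgue measure in $y_1$ and the law of all other variables, including randomizers. Restrict it to the reporting event and normalize it to a probability measure $\mathbb Q$, as the hypothesis permits.

Given a report, $\mathbb P_n$ has $\mathbb Q$-density proportional to $\exp\{-(y_1-n)^2/(2n^4)\}$. This function is bounded by one and tends to one. The conditional laws therefore converge to $\mathbb Q$ in total variation, and coverage gives
$$\liminf_n\mathbb Q(a_1n\in\mathrm{CI})\ge1-\gamma.$$
A bounded interval contains only finitely many of the points $a_1n$. Hence $\mathbb Q(\mathrm{CI}\text{ unbounded})\ge1-\gamma$. Finally, $\mathbb Q$ is absolutely continuous with respect to $\mathbb P_0$.

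(c) Take $\mu_1=b$ and $\varepsilon_1\sim\frac12N(-b,1)+\frac12N(b,1)$. The resulting law is at least $\frac12\mathbb P_0$ on every event. Thus $\mathbb P_0(\text{report},\ a_1b\notin\mathrm{CI})\le2\gamma$. Let $b\to\infty$ and apply Fatou's lemma. □

## C ONE SCALE UNDER GAUSSIAN NOISE

*Proof of Theorem 5.* Rescale so that $\sigma=1$. By orthogonality, the following variables are mutually independent:
$$Z=\frac{a^{\mathsf T}\varepsilon}{\|a\|}\sim N(0,1),\qquad W=mS^2\sim\chi_m^2,\qquad X_k=\|Q_kY\|^2\sim\chi^2_{\nu_k}(\|Q_k\mu\|^2).$$

**Exact affinity is least favorable.** Given the cell $\mathcal C$, the density of $W$ at $v$ is proportional to the $\chi_m^2$ density times
$$\prod_k\mathbb P\big(l_k\nu_kv/m\le X_k<u_k\nu_kv/m\big).$$
Let $\ell_k$ be the density ratio of $X_k$ to a central $X_k^0\sim\chi^2_{\nu_k}$. It is a power series with nonnegative coefficients, so it is nondecreasing. Dividing the display by its value at $\mu=0$ gives
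$$\prod_k\mathbb E\big[\ell_k(X_k^0)\ \big|\ l_k\nu_kv/m\le X_k^0<u_k\nu_kv/m\big].$$
Each factor is nondecreasing in $v$, because both endpoints are. Given $\mathcal C$, the variable $W$ is therefore stochastically smallest at $\mu=0$. It follows that
$$\mathbb P\big(|Z|>c(\mathcal C,\gamma_2)S\mid\mathcal C\big)\le\gamma_2,\tag{20}$$
with equality under exact affinity. Averaging over the cells that give pattern $s$ settles the case $\gamma_1=0$.

**Stable decisions.** Let $\gamma_1>0$ and condition on all the $X_k$. By monotonicity, pattern $s$ restricts $W$ to an interval with upper endpoint $\bar w\le\infty$. A stable decision whose Student interval misses lies in
$$\mathcal E=\big\{|Z|>t_{m,1-\gamma_1/2}\sqrt{W/m},\ \ W\le\gamma_1^{2/m}\bar w\big\}.$$
Since $\mathbb P(\mathcal E\mid W)$ is nonincreasing in $W$, it suffices to bound $\mathbb P(\mathcal E\mid W\le\bar w)$.

As in the selective $t$-test of Fithian et al. (2014), condition on $T=Z^2+W$. The ratio $J=W/T$ is independent of $T$ and has law $\mathrm{Beta}(m/2,1/2)$.

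If $T\le\bar w$, the restriction $W\le\bar w$ is vacuous, and the Student interval misses with probability $\gamma_1$. If $T>\bar w$, use the fact that the density of $J$ is $x^{m/2-1}$ times an increasing function. A change of variables gives
$$\mathbb P\big(J\le\gamma_1^{2/m}\bar w/T\mid T\big)\le\gamma_1\,\mathbb P\big(J\le\bar w/T\mid T\big).$$
In both cases, $\mathbb P(\mathcal E\mid T)\le\gamma_1\mathbb P(W\le\bar w\mid T)$. Integrate and combine with (20). Each interval then has pattern-conditional noncoverage at most $\gamma_1+\gamma_2$, and a union bound gives (10).

**Probability of stability.** For an axis of a group of size $N$, the variance of $X_k$ is $O(N)$, and $S\to1$ in probability. Hence
$$\frac{\nu_kF_k}{\nu_k+N\tau_k^2}=\frac{\nu_k+N\eta_k^2}{\nu_k+N\tau_k^2}+o_{\mathbb P}(1).$$
Taking $\eta_k=\tau_k$ shows that every cutoff, normalized in the same way, tends to one. For $\eta_k\ne\tau_k$, the leading term differs from one by at least $|\eta_k^2-\tau_k^2|/(1+\tau_k^2)$, since $\nu_k\le N$. Multiplying the $F_k$ by $\gamma_1^{2/m}\to1$ therefore changes no comparison, with probability tending to one. □
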